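# WAVELET IDENTIFICATION OF MONOTONE GAUSSIAN WIENER SYSTEMS UP TO GAIN AND OFFSET: OPTIMAL RATE EXPONENTS UNDER ARMA NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Wiener system with white Gaussian input, a stable finite-dimensional linear block, Gaussian ARMA noise acting before the non-linearity, and a continuous, strictly monotone characteristic whose output is measured exactly. Let $p$ be the highest multiplicity of a zero of the noise filter on the unit circle. A Haar wavelet algorithm, which knows neither the linear block nor the noise filter, recovers the scaled inverse of the characteristic at the rate $n^{-1/2}$, uniformly on compact subsets of its domain. If $p\ge1$, it recovers the inverse up to gain and offset at the faster rate $n^{-2p/(2p+1)}$, apart from a logarithmic factor. For bi-Lipschitz inverses of Hölder smoothness $s\ge1$, normalized at two points, the minimax exponent is shown to be $\max\{1/2,\ 2p/(2p+1),\ sp/(s+p)\}$. The upper and lower bounds differ by a power of $\log n$.

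**Key Words.** Wiener system, wavelets, correlated noise, non-parametric estimation, minimax rate.

## 1. INTRODUCTION

This paper concerns the accuracy with which the static characteristic $m$ of a Wiener system can be identified. For Gaussian input, correlated Gaussian noise, and strictly monotone $m$ with bounded derivative, Greblicki and Hasiewicz [8] proved that a wavelet estimate converges to a scaled inverse $\lambda m^{-1}$. Their convergence is pointwise, in probability, and without a rate.

Kernel and orthogonal series algorithms built on the same regression of input on output are studied in [6,7,9], with rates slower than $n^{-1/2}$. The order $n^{-1/2}$ is reached by transforming the output so that its empirical distribution is normal; see [13,16] for this device, and [15] for related quantile estimates from dependent data. We know of no better published order for the system of [8].

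We show that this order can be exceeded, and we find the optimal exponent for every rational noise filter. Let $p$ be the highest multiplicity of a zero of that filter on the unit circle. If $m^{-1}$ is bi-Lipschitz, has smoothness $s\ge1$, and is sought up to gain and offset, then the minimax error is $n^{-\kappa}$, apart from logarithms, where

$$\kappa=\kappa(p,s)=\max\Big\{\frac12,\ \frac{2p}{2p+1},\ \frac{sp}{s+p}\Big\}.\tag{1}$$

The first two terms are attained for every continuous, strictly monotone $m$ (Section 4). For example, the noise $\epsilon_t+\epsilon_{t-1}$ gives the exponent $2/3$. The third term is attained in Section 5, and Section 6 gives the lower bound. For $p=0$ the order is the known one. The improvement concerns $p\ge1$.

Two earlier ideas lie behind the algorithm. A zero of the noise spectrum can accelerate estimation of a mean [1]. A distorted band-limited signal can be restored [10], even blindly, by minimizing its out-of-band energy [4]. In our setting no band is empty: only the noise spectrum vanishes, and only at finitely many unknown frequencies.

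## 2. THE WIENER SYSTEM

The system is

$$Y_t=m(V_t),\qquad V_t=W_t+Z_t,\qquad W_t=\sum_{j\ge1}k_jU_{t-j},\qquad Z_t=\sum_{j\ge0}f_j\epsilon_{t-j}.$$

We observe $(U_t,Y_t)$ for $0\le t\le n$.

**Assumption 1.** The sequences $\{U_t\}$ and $\{\epsilon_t\}$ are independent, zero-mean, white Gaussian processes with positive variances. The functions $K(z)=\sum k_jz^j$ and $F(z)=\sum f_jz^j\not\equiv0$ are rational and have no poles in $|z|\le1$.

**Assumption 2.** The characteristic $m$ is continuous and strictly monotone.

This is the system of [8], with the noise filter understood to be finite-dimensional, like the linear block. The conditions of [8] on $m'$ and on the output density are dropped. As there, $\lambda=k_1\sigma_U^2/\sigma_V^2$. We write $p$ for the highest multiplicity of a zero of $F$ on $|z|=1$, with $p=0$ if there is none.

To discuss smoothness, fix $A>1$. For $s\ge1$, let $\mathcal M_s$ consist of those $m$ whose inverse $h$ belongs to $C^1(\mathbb R)$ and satisfies, with $k=\lceil s\rceil-1$,

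$$h(0)=0,\quad h(1)=1,\quad A^{-1}\le h'\le A,\quad |h^{(k)}(y)-h^{(k)}(y')|\le A|y-y'|^{s-k}.$$

The first two conditions fix the offset and the gain. Every member of $\mathcal M_s$ satisfies Assumptions 1 and 2 of [8].

Throughout, $n$ is large. Positive constants $c,C$ may depend on the filters, the variances, $s$, $A$, and the numbers $q,x_0$ introduced below. They do not depend on $n$, on the tuning parameters $L,\omega$, or on the individual $m$. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$, with the same uniformity. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Polynomially many such events may be intersected.

## 3. THE WAVELET-BASED IDENTIFICATION ALGORITHM

### 3.1. Background

Put $x(y)=\pm m^{-1}(y)/\sigma_V$, with the sign that makes $x$ increasing, and let $X_t=x(Y_t)$. Then $\{X_t\}$ is a stationary Gaussian process with unit variance, and

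$$\lambda m^{-1}(y)=E\{U_0X_1\}\,x(y).\tag{2}$$

Its correlations $\rho_t$ decay exponentially, and $\bar\rho=\sup_{t\ne0}|\rho_t|<1$.

In the proofs, functions and sets of $y$ are also regarded as functions and sets of $x$. The standard normal law, distribution function and density are $\gamma,\Phi,\varphi$. The symbol $\|\cdot\|$ denotes the $L^2(\gamma)$ norm of a function, or the $L^2$ norm of a random variable.

The first lemma says that no linear filter can hide a non-linear distortion.

**Lemma 1.** *Let $w\in L^2(\gamma)$ be orthogonal to $1$, and let $H=\sum g_tw(X_t)$ be a finite sum. Then $EH^2\le C\|w\|^2\sum g_t^2$. If $w$ is also orthogonal to $x$, then $EH^2\ge c\|w\|^2\sum g_t^2$, and $H$ is uncorrelated with every linear functional $\zeta$ of $\{U_t,\epsilon_t\}$.*

*Proof.* Let $w_k$ be the orthonormal Hermite coefficients of $w$, and let $\Lambda_k=[\rho_{t-u}^k]$. Mehler's formula gives $EH^2=\sum_{k\ge1}w_k^2\,g^T\Lambda_kg$. The upper bound follows from $\sum|\rho_t|<\infty$.

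The spectral density of $X$ is continuous and has finitely many zeros. Its convolution with itself is therefore continuous and everywhere positive, so $\Lambda_2\succeq c\,\mathrm{Id}$. For $k\ge3$, Schur's product theorem gives

$$\Lambda_k-c\,\mathrm{Id}=(\Lambda_2-c\,\mathrm{Id})\circ\Lambda_{k-2}\succeq0.$$

This proves the lower bound. The last claim holds because $E\{\zeta|X_t\}$ is a multiple of $X_t$. □

The noise, in contrast, can be suppressed. Let $\psi(u)=u\exp(-1/(1-u^2))$ for $|u|<1$, and $\psi=0$ elsewhere. For a large integer $L$ and $\omega\in[0,\pi]$, set from now on

$$g_t=c_{L,\omega}\,\psi(t/L)\cos\omega t,\qquad \sum g_t^2=1.$$

**Lemma 2.** *(a) We have $\sum g_t=0$ and $|g_t|\le CL^{-1/2}$.*

*(b) If $e^{i\omega_0}$ is a zero of $F$ of multiplicity $p$ and $|\omega-\omega_0|\le\pi/L$, then $\|\sum g_tZ_t\|\le CL^{-p}$. For $p=0$ this bound holds for every $\omega$.*

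*(c) The $i$-th smallest eigenvalue of the covariance matrix $\Sigma$ of $k$ consecutive $Z_t$ is at least $c(i/k)^{2p}$.*

*Proof.* (a) The sequence $g$ is odd. Also $\cos^2\omega t+\cos^22\omega t\ge c$. Summing this over $L/8\le t\le L/4$ gives $c_{L,\omega}\le CL^{-1/2}$.

Parts (b) and (c) are immediate for $p=0$, so let $p\ge1$.

(b) Write $\cos\omega t$ as the mean of two exponentials. For either sign,

$$|F(e^{i\vartheta})|\le C\big(|1-e^{i(\vartheta\pm\omega)}|^p+L^{-p}\big).$$

The $p$-th differences of $\psi(t/L)$ are $O(L^{-p})$, and $O(L)$ of them are non-zero. Parseval's identity gives the claim.

(c) The set where the spectral density of $Z$ is at most $u$ has measure at most $Cu^{1/(2p)}$. The Toeplitz matrix $T_u\succeq0$ of its indicator thus has trace at most $Cku^{1/(2p)}$, and $\Sigma\succeq u(\mathrm{Id}-T_u)$. Hence at most $2Cku^{1/(2p)}$ eigenvalues of $\Sigma$ are below $u/2$. Take $u$ equal to three times the $i$-th eigenvalue. □

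### 3.2. Identification Algorithm

Let $\ell=\lceil\log^2n\rceil$ and $\nu=\lfloor n/4\rfloor$. We use three segments of $\nu$ consecutive observations, starting at $1$, $\lfloor n/3\rfloor$ and $\lfloor2n/3\rfloor$.

Fix a degree $q\ge0$. Let $\mathcal L$ be the set of powers of two in $[e^{\sqrt{\log n}},\,ne^{-\sqrt{\log n}}]$. For $L\in\mathcal L$ put

$$M=\Big\lfloor\frac{\nu}{6L}\Big\rfloor,\qquad D=2^{\lfloor\log_2(M/\ell^6)\rfloor},\qquad \tau=\frac1{L\ell},\qquad T=\Phi^{-1}(1-\tau),\qquad \Delta=\frac{2T}D.$$

Note that $c\sqrt{\log n}\le T^2\le2\log n$, $\Delta\le\ell^7L/n$, and $n\tau/D\ge\ell^5$. Each of $L$, $n\tau$ and $1/\Delta$ grows faster than any power of $\ell$.

The second and third segments are each cut into $M$ blocks of length $6L$. Within a block, time is counted from its middle. An average over blocks is denoted by $\operatorname{Av}$.

**Stage 1.** Let $G$ be the empirical distribution function of the outputs in the first segment, and let $\tilde x=\Phi^{-1}(G)$. Define the cells

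$$I_j=\{y:\ -T+(j-1)\Delta\le\tilde x(y)<-T+j\Delta\},\qquad j=1,\dots,D,$$

and their union $J$. Let $S_q$ be the space of functions that vanish off $J$ and are polynomials in $y$ of degree at most $q$ on each cell. For $q=0$ this is a Haar approximation space in the variable $\tilde x$. For $q\ge1$ it is a multiwavelet space of Alpert's type [2].

The *candidates* are the functions $a$ on $J$ such that $|a-\tilde x|\le1/4$ and

$$a\in\tilde x+S_0\ \text{ if }q=0,\qquad a\in S_q\ \text{ if }q\ge1.$$

**Stage 2.** For a block, let $\chi$ be the indicator that $Y_t\in J$ for all $|t|\le L$. Blocks with $\chi=0$ contribute zero to the criteria below. For $\theta\in\mathbb R^\ell$ put

$$R=\sum_tg_t\Big(a(Y_t)-\sum_{j=1}^\ell\theta_jU_{t-j}\Big).$$

On the second segment compute

$$Q_L=\min\big(\operatorname{Av}\chi R^2\big)^{1/2},$$

over all candidates $a$, all $\theta$, and $\omega\in\{0,\pi/n,\dots,\pi\}$. Let $(\hat a,\hat\theta,\hat\omega)$ be a minimizer.

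**Stage 3.** With these values, compute $R$ on the third segment. Form $\ell$ disjoint groups of $\lfloor M/\ell\rfloor$ blocks. In each group find $\hat b\in S_q$ minimizing

$$\operatorname{Av}\ \chi\sum_{|t|\le L}\big(R-g_tb(Y_t)\big)^2.$$

The estimate is

$$\hat x_L(y)=\hat a(y)-\operatorname{median}\hat b(y),$$

where the median is over the groups, as in the usual median-of-means method.

Non-unique minimizers are selected by any fixed measurable rule, and undefined estimates are set to zero. For $q=0$, each $\hat b$ is a ratio of two Haar sums, like the estimate of [8], with the residual taking the place of the input.

### 3.3. Convergence

**Assumption 3.** Either $q=0$, and then $\eta_L=\ell^5\sqrt L/n$; or $q\ge1$ and $m\in\mathcal M_s$ with $1\le s\le q+1$, and then $\eta_L=(\ell^7L/n)^s$.

Fix $x_0\ge1$, and call a cell *central* if it meets $\{|x|\le x_0\}$.

We first record three standard facts about dependence. The joint state of the two filters, with the current innovations appended, is a stable Gaussian Markov chain. If $B$ is its transition matrix and $P$ its stationary covariance, its law after $t$ steps from $z$ is $N(B^tz,\,P-B^tP(B^t)^T)$. Comparison with $N(0,P)$ on the range of $P$ shows that the chain is $\beta$-mixing at an exponential rate.

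**(I)** Up to $n$ time intervals at mutual distances at least $\ell$ may be treated as independent, at a negligible cost in total variation. By the Cauchy–Schwarz inequality, the cost is also negligible for expectations of variables whose second moments, under both laws, are bounded by a power of $n$. In particular, we take the three segments, and the parts $|t|\le2L$ of the blocks, to be independent.

**(II)** Consider up to $n$ centred random vectors $\xi_t$, each a function of $X_t$, with $|\xi_t|\le b$. Then w.o.p.

$$\Big|\sum\xi_t\Big|\le C\ell\Big(\sum E|\xi_t|^2\Big)^{1/2}+C\ell^2b.$$

To see this, split the indices into residue classes modulo $\ell$ and use (I). In each class apply Bernstein's inequality for independent vectors [11]: the norm of the sum exceeds $u$ with probability at most $2\exp(-u^2/(2\sum E|\xi_t|^2+2bu/3))$.

**(III)** For $u\ne t$ and $|x|\le x_0+1$, the conditional density of $X_u$ given $X_t=x$ is at most $e^{x^2/2}(1-\bar\rho^2)^{-1/2}\varphi\le C\varphi$.

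The next three lemmas correspond to the three stages.

**Lemma 3.** *W.o.p. the first segment has the following properties. In the variable $x$, every cell is an interval of length between $\Delta/2$ and $2\Delta$, the ends of $J$ are within $1/\ell$ of $\pm T$, and*

$$|\tilde x-x|\le C\ell/\sqrt{n\varphi(x)}\le1/\ell\quad\text{on }J.\tag{3}$$

*Moreover, there is a candidate $a^*$ such that $r=(a^*-x)1_J$ satisfies*

$$\|r\|\le C\eta_L,\qquad \sup|r|\le C\eta_L/\sqrt\tau,\qquad |r|\le C\eta_L\ \text{ on central cells}.\tag{4}$$

*Proof.* Let $\gamma_\nu$ be the empirical law of $X_1,\dots,X_\nu$. Apply (II) to the intervals with ends in $\{\Phi^{-1}(j/n)\}$, and enclose any other interval between two of these. W.o.p., for all intervals $I$,

$$|\gamma_\nu(I)-\gamma(I)|\le C\ell\sqrt{\gamma(I)/n}+C\ell^2/n.$$

Put $e=\tilde x-x$, and let $|x|\le T+2/\ell$. In this range $c\tau\le\Phi(-|x|)\le C\varphi(x)$, and $\varphi$ changes by a bounded factor over distances $O(1/\ell)$. Taking half-lines for $I$ gives $|e(x)|\le C\ell/\sqrt{n\varphi(x)}=o(1/\ell)$. This proves (3) and the claim about the ends of $J$.

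For $I=(x,x']$ in this range, of length at most $2\Delta$, we have

$$\Phi(x'+e(x'))-\Phi(x'+e(x))=\gamma_\nu(I)-\gamma(I+e(x)).$$

Also $|\gamma(I+e(x))-\gamma(I)|\le CT\Delta|e(x)|\varphi(x)$. Since $n\varphi(x)\Delta\ge c\ell^5$ and $T\sqrt\Delta\le1$, it follows that

$$|e(x')-e(x)|\le C\ell\sqrt{\frac{\Delta}{n\varphi(x)}}=o(\Delta).$$

This gives the lengths of the cells.

For $q=0$, take $a^*=\tilde x-e(x_j)$ on $I_j$, where $x_j$ is the midpoint of $I_j$. The last display gives $r^2\le C\eta_L^2/(\ell\varphi)$ on $J$, which implies (4). For $q\ge1$, take on each cell a Taylor polynomial of $x(y)$ of degree $\lceil s\rceil-1$. The cells have length at most $C\Delta$ in $y$, so $|r|\le C\Delta^s\le C\eta_L$. In both cases $|a^*-\tilde x|=o(1)$. □

We now condition on such a first segment. Then

$$\gamma(J^c)\le C\tau,\qquad \gamma(I_j)\ge c\tau/D,\qquad \gamma(I)\ge c/D\ \text{ for central }I.$$

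Let $\bar x=x1_J$ if $q=0$, and $\bar x=a^*1_J$ if $q\ge1$. Put $S^+=S_q+\mathbb R\bar x$. On each cell, a member of $S^+$ is a polynomial of bounded degree, in $x$ if $q=0$ and in $y$ if $q\ge1$. The density of that variable varies by a bounded factor on the cell. Equivalence of norms on polynomials gives

$$\sup_Ib^2\le\frac C{\gamma(I)}\int_Ib^2d\gamma\qquad\text{for every }b\in S^+\text{ and every cell }I.\tag{5}$$

Let $\mathcal W$ consist of the members of $S^+$ orthogonal to $1$ and $x$. Let $\mathcal Z$ be the span of the Gaussian block variables $\sum g_tX_t$ and $\sum g_tU_{t-j}$, $1\le j\le\ell$. Norms of members of $\mathcal W$ and $\mathcal Z$ are always computed with their coefficients held fixed.

**Lemma 4.** *W.o.p. on the second segment, for all $\omega$ of the grid, all $w\in\mathcal W$ and all $\zeta\in\mathcal Z$,*

$$\operatorname{Av}\chi\Big(\sum g_tw(X_t)+\zeta\Big)^2\ge c\big(\|w\|^2+\|\zeta\|^2\big).$$

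*Proof.* Fix $\omega$. Let $\|w\|^2+\|\zeta\|^2=1$ and $H=\sum g_tw(X_t)$. By Lemma 1, $E(H+\zeta)^2\ge c$. We first show that the factor $\chi$ removes only $o(1)$ of this expectation.

Since $P(\chi=0)\le CL\tau=C/\ell$, the Cauchy–Schwarz inequality gives $E(1-\chi)\zeta^2=o(1)$. Next, write $H=H_u'+H_u''$, where $H_u'$ contains the terms with $|t-u|\le\ell$. Then

$$E(1-\chi)H^2\le2\sum_{|u|\le L}E\,1\{X_u\notin J\}\big(H_u'^2+H_u''^2\big).$$

By (I), (5) and Lemma 1, the terms with $H_u''$ contribute $O(L\tau)$.

For $x\in J$, the probability $P(X_u\notin J|X_t=x)$ is zero if $t=u$. Otherwise it is at most $2\Phi(-(T-1)+\bar\rho(T+1))\le e^{-cT^2}$. Since $w$ vanishes off $J$, and

$$H_u'^2\le(2\ell+1)\sum_{|t-u|\le\ell}g_t^2w^2(X_t),$$

the terms with $H_u'$ contribute at most $C\ell^2e^{-cT^2}=o(1)$. Thus $E\chi(H+\zeta)^2\ge c$.

Take orthonormal bases $\{e_i\}$ of $\mathcal W$ and $\{\zeta_j\}$ of $\mathcal Z$. Let $\xi$ be the vector with entries $\sum_tg_te_i(X_t)$ and $\zeta_j$. We have shown that $E\chi\xi\xi^T\succeq c\,\mathrm{Id}$.

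By (5), $\sum_ie_i^2\le CD/\tau$ everywhere, while $\dim\mathcal W\le CD$ and $\dim\mathcal Z\le\ell+1$. Hence (II) and Gaussian tail bounds give, w.o.p.,

$$|\xi|^2\le C\ell^5D\le CM/\ell.$$

Replacing $\xi$ by zero when this bound fails changes $E\chi\xi\xi^T$ negligibly.

The matrix Chernoff inequality [14] concerns $M$ i.i.d. positive semidefinite $k\times k$ matrices with norm at most $b$ and mean at least $c\,\mathrm{Id}$. It states that their average is at least $(c/2)\mathrm{Id}$, except with probability at most $ke^{-cM/(8b)}$. Here $k\le n$ and $b=CM/\ell$, so this probability is negligible. A union bound over $\omega$ completes the proof. □

**Lemma 5.** *Let $\phi$ vanish outside a central cell $I$, with $|\phi|\le C$. Let $w\perp1$ and $\zeta\in\mathcal Z$ satisfy $\|w\|+\|\zeta\|\le\delta$ and $\sup|w|\le n^C\delta$. Put $R=\sum g_tw(X_t)+\zeta$ and*

$$\Xi=\frac{\chi}{\gamma(I)}\sum_tg_t\phi(X_t)\big(R-g_tw(X_t)\big).$$

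*Then $|E\Xi|\le C\ell\delta$ and $E\Xi^2\le C\ell^2D\delta^2$.*

*Proof.* We may take $\delta=1$. Express $\zeta$ through the state at time $-2L$ and the later innovations. This gives $\zeta=\sum_{|u|\le2L}z_u$, where the $z_u$ are independent and $z_u$ is linear in the state at time $u$. Put

$$R_u=g_uw(X_u)+z_u,\qquad \sigma_u=|g_u|+\|z_u\|,\qquad \xi_t=g_t\frac{\phi(X_t)-E\phi(X_t)}{\gamma(I)}.$$

Then $\sum\sigma_u^2\le4$ and $|\xi_t|\le C|g_t|(1+1_I(X_t)/\gamma(I))$.

Split $R-g_tw(X_t)=R_t'+R_t''$, where $R_t''=\sum_{|u-t|>3\ell}R_u$. Because $\sum g_t=0$,

$$\Xi=\chi\sum\xi_tR_t'+\chi\sum\xi_tR_t''-\chi\frac{E\phi(X_0)}{\gamma(I)}\sum g_t^2w(X_t).$$

The last term has norm at most $C$.

*Near terms.* Let $\bar\sigma_t=\sum_{|u-t|\le3\ell}\sigma_u$, so that $\sum\bar\sigma_t^2\le C\ell^2$. Clearly $\|R_t'\|\le\bar\sigma_t$. The variable $R_t'$ does not contain the term $g_tw(X_t)$. Hence (III) and the Gaussian bound $E\{z_u^2|X_t=x\}\le(1+x^2)\|z_u\|^2$ give

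$$E\{R_t'^2|X_t=x\}\le C\bar\sigma_t^2\qquad(x\in I).$$

Therefore $E|\xi_tR_t'|\le C|g_t|\bar\sigma_t$ and $\|\xi_tR_t'\|\le C\sqrt D|g_t|\bar\sigma_t$. Summing over $t$ gives $C\ell$ and $C\ell\sqrt D$, respectively.

*Second moment of the far terms.* Drop $\chi$ and expand the square into terms $E\,\xi_tR_u\xi_{t'}R_{u'}$, with $|t-u|>3\ell$ and $|t'-u'|>3\ell$. Link two of the four indices if their distance is at most $\ell$. Neither $t,u$ nor $t',u'$ can lie in one connected component, so components have at most two elements.

If a component is a singleton, the term is negligible by (I), since all four factors are centred. For each $(t,u)$, this leaves at most $2(2\ell+1)^2$ pairs $(t',u')$. For these, (I) and the Cauchy–Schwarz inequality bound the term, up to a negligible error, by

$$\tfrac12\big(\|\xi_t\|^2\sigma_u^2+\|\xi_{t'}\|^2\sigma_{u'}^2\big).$$

As $\sum\|\xi_t\|^2\le CD$, the total is at most $C\ell^2D$.

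*Mean of the far terms.* Write $\chi=\chi_t'\chi_t''$, where $\chi_t'$ concerns the instants within distance $\ell$ of $t$, and $\chi''_t$ the others. By (I), $E\chi_t''\xi_tR_t''$ is negligible. Up to negligible errors, (I), (III) and Lemma 1 then give

$$|E\chi\xi_tR_t''|\le E\{(1-\chi_t')|\xi_t|\}\;E|R_t''|\le C|g_t|\ell\tau.$$

The sum over $t$ is at most $C\sqrt L\,\ell\tau\le C$. □

We can now state the general convergence theorem.

**Theorem.** *Let Assumptions 1–3 hold. W.o.p., for every $L\in\mathcal L$ there are numbers $\alpha\in[1/2,3/2]$ and $\beta$ such that*

$$\sup_{|x(y)|\le x_0}|\hat x_L(y)-\alpha x(y)-\beta|\le C\ell\,(Q_L+\ell^3\eta_L),\tag{6}$$

*and moreover*

$$cL^{-p}\le Q_L+\ell^3\eta_L\le C(\ell L^{-p}+\ell^3\eta_L).\tag{7}$$

*Proof.* By (II), (4) and $\sum g_t=0$, w.o.p. every block of the second segment satisfies, for every $\omega$ of the grid,

$$\Big|\sum g_tr(X_t)\Big|\le C\ell^3\eta_L,\qquad \Big|\sum g_t\bar x(X_t)\Big|\le C\ell.\tag{8}$$

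*The upper bound in (7).* In Stage 2 try $a=a^*$, $\theta_j=\pm k_j/\sigma_V$, and $\omega$ as in Lemma 2(b). When $\chi=1$, the residual is $\sum g_tr(X_t)$ plus a centred Gaussian variable. That variable has norm at most $CL^{-p}$, because $\sum_{j>\ell}|k_j|$ is negligible. W.o.p. it is at most $C\ell L^{-p}$ in absolute value in every block. Together with (8), this proves the bound.

*The error after Stage 2.* On $J$ write

$$\hat a=\alpha x+\beta+w,$$

where $w$, extended by zero off $J$, is orthogonal to $1$ and $x$. Since $|\hat a-x|\le1/4+1/\ell$ and $T\to\infty$, we have $|\alpha-1|\le1/2$ and $\sup|w|\le CT$. When $\chi=1$, the fitted residual is

$$R=\sum g_tw(X_t)+\zeta,\qquad \zeta=\sum_tg_t\Big(\alpha X_t-\sum_j\hat\theta_jU_{t-j}\Big)\in\mathcal Z.$$

The function

$$b=w-r\quad(q=0),\qquad b=w-\alpha r\quad(q\ge1)$$

belongs to $S^+$, and its inner products with $1$ and $x$ are $O(\eta_L)$. The matrix of inner products of $(1_J,\bar x)$ with $(1,x)$ tends to the identity. Hence $b=w_0+d_01_J+d_1\bar x$, with $w_0\in\mathcal W$ and $|d_0|+|d_1|\le C\eta_L$.

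Thus $\|w-w_0\|\le C\eta_L$. By (8), replacing $w$ by $w_0$ changes each retained residual by at most $C\ell^3\eta_L$. Lemma 4, applied to $w_0$ and $\zeta$, yields

$$\|w\|+\|\zeta\|\le\delta:=C(Q_L+\ell^3\eta_L).\tag{9}$$

Since $Z$ and $U$ are independent, Lemma 2(c) gives $\|\zeta\|\ge c\|\sum g_tZ_t\|\ge cL^{-p}$. This proves the lower bound in (7).

We shall also need that, on each central cell, $w$ is uniformly within $C\delta$ of a member of $S_q$. For $q\ge1$ this follows from (4), since $b\in S_q$. For $q=0$, the function $b$ has slope $1-\alpha$ in $x$ on every cell. The conditional variance of $x$ on a cell is at least $c\Delta^2$, so $|1-\alpha|\Delta\le C\|b\|\le C\delta$. Together with (4), this gives the claim.

*The error after Stage 3.* Condition on the first two segments. Fix a central cell $I$ and a group of blocks. Let $\phi=(\phi_0,\dots,\phi_q)^T$ be a basis of the polynomials on $I$, orthonormal for $\gamma(\cdot|I)$ and extended by zero. By (5), $|\phi|\le C$.

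On $I$ write $\hat b=\phi^T\hat d$, and choose $d^*$ with $|w-\phi^Td^*|\le C\delta$. The normal equations read

$$\mathbf B(\hat d-d^*)=\operatorname{Av}\Xi+\operatorname{Av}\frac{\chi}{\gamma(I)}\sum_tg_t^2\,\phi(X_t)\,(w-\phi^Td^*)(X_t),$$

where $\Xi$ is defined entrywise as in Lemma 5, and

$$\mathbf B=\operatorname{Av}\frac{\chi}{\gamma(I)}\sum_tg_t^2\,\phi(X_t)\phi(X_t)^T.$$

By (III), $E\mathbf B=\mathrm{Id}+O(L\tau)$. By Jensen's inequality, each entry of $\mathbf B$ has variance at most $CD\ell/M=o(1)$. Thus $\mathbf B\succeq\mathrm{Id}/2$ with probability $1-o(1)$.

Lemma 5 applies by (9), since $\sup|w|\le CT$ and $\delta\ge n^{-C}$. It gives

$$E|\operatorname{Av}\Xi|^2\le C\ell^2\delta^2(1+D\ell/M)\le C\ell^2\delta^2.$$

The remaining term of the normal equations has expected length at most $C\delta$. By Markov's inequality, $\sup_I|\hat b-w|\le C\ell\delta$ with probability at least $3/4$.

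By Hoeffding's inequality, this bound holds in more than half of the groups, except with probability at most $e^{-\ell/8}$. It then holds for the median as well. Since $\hat x_L-\alpha x-\beta=w-\operatorname{median}\hat b$, a union bound over central cells and over $L$ gives (6). □

## 4. THE HAAR WAVELET ALGORITHM

Take $q=0$. The right side of (6) is then observable up to a constant, so it can be used to select $L$. Let

$$\Gamma=\min_{L\in\mathcal L}\big(Q_L+\ell^8\sqrt L/n\big).$$

If $\Gamma\le n^{-3/5}$, let $\hat x=\hat x_L$ for a minimizing $L$. Otherwise let $\hat x=\tilde x$.

To restore the scaling of [8], let $\mathcal T$ be the affine map for which $\mathcal T\hat x$ agrees with $\tilde x$ at the lower and upper quartiles of $G$. Put

$$\hat v(y)=\hat\varrho\;\mathcal T\hat x(y),\qquad \hat\varrho=\sqrt{\frac\pi2}\;\frac1\nu\sum U_{t-1}\operatorname{sign}\tilde x(Y_t),$$

where the sum is over the second segment.

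**Theorem H.** *Let Assumptions 1 and 2 hold, and let $\mathcal Y$ be a compact subset of $m(\mathbb R)$. Then*

$$\sup_{\mathcal Y}|\hat v-\lambda m^{-1}|=O_P(n^{-1/2}).\tag{10}$$

*If $p\ge1$, there are random numbers $\lambda_n=\lambda+O_P(n^{-1/2})$ and $\mu_n=O_P(n^{-1/2})$ such that*

$$\sup_{\mathcal Y}|\hat v-\lambda_nm^{-1}-\mu_n|=O_P\big(n^{-2p/(2p+1)}\log^{18}n\big).\tag{11}$$

*Proof.* Choose $x_0$ with $|x|\le x_0$ on $\mathcal Y$. If $p=0$, then (7) gives $\Gamma\ge c$, so $\hat x=\tilde x$ w.o.p.

If $p\ge1$, use (7) with $L\asymp n^{2/(2p+1)}$, and then (6). W.o.p.,

$$\Gamma\le C\ell^8n^{-2p/(2p+1)}\le n^{-3/5},\qquad \sup_{|x|\le x_0}|\hat x-\alpha x-\beta|\le C\ell\,\Gamma.\tag{12}$$

It remains to check the calibration. For a stationary, exponentially mixing sequence with a continuous marginal law, the empirical distribution function has uniform error $O_P(n^{-1/2})$ [12, Ch. 7]. Hence $\sup_{|x|\le x_0}|\tilde x-x|=O_P(n^{-1/2})$.

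The $x$-values of the two quartiles tend to $\pm\Phi^{-1}(3/4)$. For $p\ge1$, matching at these points and using (12) gives

$$\mathcal T\hat x=\alpha'x+\beta'+O_P\big(\ell^9n^{-2p/(2p+1)}\big)$$

uniformly on $|x|\le x_0$, where $\alpha'-1$ and $\beta'$ are $O_P(n^{-1/2})$. For $p=0$, $\mathcal T$ is w.o.p. the identity.

Given the first segment, $\hat\varrho$ has variance $O(1/n)$, by exponential mixing. Also $E\{U_0\operatorname{sign}X_1\}=\sqrt{2/\pi}\,E\{U_0X_1\}$, and the signs of $\tilde x$ and $x$ differ only where $|x|=O_P(n^{-1/2})$. Therefore $\hat\varrho=E\{U_0X_1\}+O_P(n^{-1/2})$. Now (2) gives (10) and (11). □

Under the common convention $m(0)=0$, the offset can be removed: $\hat v(y)-\hat v(0)$ estimates the scaled inverse $\lambda_nm^{-1}(y)$ at the rate (11). If $\lambda=0$, the limit in [8] carries no information on $m$, whereas $\hat x$ still recovers $m^{-1}$ up to gain and offset.

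## 5. THE MULTIWAVELET ALGORITHM

We now exploit smoothness, without assuming that $s$ is known. The block length is chosen by intersecting confidence intervals, a form of Lepski's method due to Goldenshluger and Nemirovski [5].

Fix $q\ge1$. For a function $a$, write $a^\circ=(a-a(0))/(a(1)-a(0))$. For $y\in[0,1]$, list the following intervals in order:

1. the interval $[0,1]$;
2. the interval with centre $\hat x^\circ(y)$ and radius $\ell^2\min(\Gamma,n^{-1/2})$, where $\hat x$ and $\Gamma$ are those of Section 4;
3. for $L\in\mathcal L$ in increasing order, the interval with centre $\hat x_L^\circ(y)$ and radius $\ell^2Q_L$, both computed with degree $q$.

Intersect them successively. Let $\hat h(y)$ be the midpoint of the last non-empty intersection.

**Theorem M.** *Let Assumption 1 hold, and let $1\le s\le q+1$. With $\kappa$ given by (1),*

$$\sup_{m\in\mathcal M_s}E\sup_{0\le y\le1}|\hat h(y)-m^{-1}(y)|^2\le n^{-2\kappa}\log^Cn.$$

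*The algorithm uses none of $K$, $F$, $p$, $s$, $A$, or the variances.*

*Proof.* Take $x_0\ge\max(1,1/\sigma_V)$, and note that $x^\circ=m^{-1}$. Passing from $a$ to $a^\circ$ removes the gain and the offset. If the gain lies in $[1/2,3/2]$ and the uniform error is $o(1)$, it multiplies that error by at most $C$.

Use (12) if $p\ge1$, and (3) if $p=0$. W.o.p., the second interval contains $m^{-1}(y)$ for all $y\in[0,1]$, and its radius is at most

$$C\ell^{10}n^{-\max\{1/2,\ 2p/(2p+1)\}}.$$

The error of $\hat h$ is then at most twice this radius.

For $p\ge1$, let $L_*$ be the largest power of two with $L^{-p}\ge\ell^4\eta_L$. Then

$$L_*\asymp\big(n^s\ell^{-4-7s}\big)^{1/(s+p)},$$

so $L_*\in\mathcal L$. For $L\le L_*$, (7) gives $cL^{-p}\le Q_L\le C\ell L^{-p}$, and the right side of (6) is at most $C\ell Q_L=o(1)$. Hence w.o.p. all intervals up to that of $L_*$ contain $m^{-1}(y)$. They then contain $\hat h(y)$ too, so

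$$|\hat h(y)-m^{-1}(y)|\le2\ell^2Q_{L_*}\le C\ell^3L_*^{-p}\le n^{-sp/(s+p)}\log^Cn.$$

On the exceptional event, whose probability is negligible, the error is at most $1$. □

## 6. THE LOWER BOUND

No algorithm can improve the exponent (1), even if it knows the linear block and the noise filter. The proof applies the Cramér–Rao inequality to the posterior distribution, as in [3]. Working conditionally on the data allows us to exclude the few data-dependent directions in which the information is very large.

**Theorem L.** *Let Assumption 1 hold, and let $s\ge1$. Every estimate $\hat h$, possibly depending on $K$, $F$ and the variances, satisfies*

$$\sup_{m\in\mathcal M_s}E\int_0^1\big(\hat h(y)-m^{-1}(y)\big)^2dy\ge c\,n^{-2\kappa}.$$

*Proof.* Fix a non-zero $\phi\in C_c^\infty(0,1)$. For an integer $k\ge1$ put $d=4k$, $\delta=c_0d^{-s}$, and

$$\phi_j(y)=\delta\,\phi(dy-j+1),\qquad h_\theta(y)=y+\sum_{j=1}^d\theta_j\phi_j(y),\qquad \theta\in[-1,1]^d.$$

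For small $c_0$, all $h_\theta^{-1}$ belong to $\mathcal M_s$. Let the $\theta_j$ be independent, with density proportional to $(1-\theta_j^2)^4$. Reveal the whole input sequence, and hence $W=(W_0,\dots,W_n)^T$, to the estimator.

The $\phi_j$ are orthogonal in $L^2[0,1]$, with squared norms $c\delta^2/d$. The risk in the theorem is therefore at least

$$c\,\delta^2d^{-1}\,E\operatorname{tr}\operatorname{Cov}(\theta|\text{data}).\tag{13}$$

Let $\Sigma$ be the covariance matrix of $Z_0,\dots,Z_n$. The posterior density $e^{-H(\theta)}$ is proportional to

$$\prod_j(1-\theta_j^2)^4\ \prod_th_\theta'(Y_t)\ \exp\Big(-\tfrac12\big(h_\theta(Y)-W\big)^T\Sigma^{-1}\big(h_\theta(Y)-W\big)\Big).$$

It vanishes, with its gradient, on the boundary of the cube. Integration by parts gives

$$E\{\nabla H|\text{data}\}=0,\qquad E\{\theta\,\nabla H^T|\text{data}\}=\mathrm{Id},$$

$$\mathcal I:=E\{\nabla H\nabla H^T|\text{data}\}=E\{\nabla^2H|\text{data}\}.$$

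By the Cauchy–Schwarz inequality, $\operatorname{Cov}(\theta|\text{data})\succeq\mathcal I^{-1}$.

Let $\Psi=[\phi_j(Y_t)]_{t,j}$ and $b_t=(\phi_j'(Y_t))_j$. Since $h_\theta$ is affine in $\theta$,

$$\nabla^2H=\operatorname{diag}\Big(\frac{8(1+\theta_j^2)}{(1-\theta_j^2)^2}\Big)+\sum_t\frac{b_tb_t^T}{h_\theta'(Y_t)^2}+\Psi^T\Sigma^{-1}\Psi.$$

All three terms are positive semidefinite. The first two have expected traces at most $Cd$ and $Cn\delta^2d^2$.

Let $\Pi$ project onto the orthogonal complement of the constant vector and of $k$ eigenvectors of $\Sigma$ with the smallest eigenvalues. The subspace

$$\mathcal N=\{a\in\mathbb R^d:\ \Psi a=\Pi\Psi a\}$$

depends only on the data, and $\dim\mathcal N\ge d-k-1\ge d/2$. The trace of the third term over $\mathcal N$ is at most $\operatorname{tr}(\Psi^T\Pi\Sigma^{-1}\Pi\Psi)$.

Given $\theta$, the $j$-th column of $\Psi$ has a constant mean vector, which $\Pi$ annihilates. By Lemma 1, its covariance matrix is at most $C\,E\{\phi_j^2(Y_0)|\theta\}\,\mathrm{Id}$. Also $\sum_j\phi_j^2\le C\delta^2$. For $p\ge1$, Lemma 2(c) therefore gives

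$$E\operatorname{tr}(\Psi^T\Pi\Sigma^{-1}\Pi\Psi)\le C\delta^2\operatorname{tr}(\Pi\Sigma^{-1}\Pi)\le C\delta^2\sum_{i>k}(n/i)^{2p}\le C\delta^2d\,(n/d)^{2p}.$$

For an orthonormal basis $\{e_i\}$ of $\mathcal N$,

$$\operatorname{tr}\mathcal I^{-1}\ge\sum_i\frac1{e_i^T\mathcal Ie_i}\ge\frac{(d/2)^2}{\sum_ie_i^T\mathcal Ie_i}.$$

Take expectations and use Jensen's inequality with the three trace bounds. It follows that (13) is at least

$$\frac{c}{d^{2s}+nd+(n/d)^{2p}}.$$

Choose $d\asymp n^{1-\kappa/p}$, which is possible because $\kappa<p$. Then $(n/d)^{2p}\asymp n^{2\kappa}$. The inequality $\kappa\ge sp/(s+p)$ gives $d^{2s}\le Cn^{2\kappa}$, and $\kappa\ge2p/(2p+1)$ gives $nd\le Cn^{2\kappa}$. This proves the theorem for $p\ge1$.

For $p=0$ take $k=1$. Then $\operatorname{tr}\Sigma^{-1}\le Cn$, and the same argument bounds (13) below by $c/n$. □

## 7. FINAL REMARKS

1. Compared with [8], Theorem H needs no derivative of $m$ and no condition on the output density or its expansion. It gives uniform convergence with a rate, and the resolution is selected from the data. The price is a more elaborate algorithm.

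2. The class $\mathcal M_1$ satisfies the assumptions of [8], and $\kappa(p,1)=\max\{1/2,\,2p/(2p+1)\}$. By Theorem L, the Haar algorithm therefore has the optimal exponent for the class of systems considered there.

3. The free offset in (11) cannot be omitted in general. If $F(1)\ne0$, adding $\mu$ to all of $Z_0,\dots,Z_n$ amounts to shifting $n+O(1)$ innovations, each by $O(|\mu|)$. The data laws for $m$ and $m(\cdot+\mu)$ then have Kullback–Leibler divergence $O(n\mu^2)$. In this case, for $\lambda\ne0$, the order in (10) is optimal.

4. For $p\ge1$, smoothness improves the exponent exactly when $s>2p/(2p-1)$. The exponent exceeds $1$ when $(s-1)(p-1)>1$.

5. Zeros on the unit circle arise from differencing, from equally weighted moving averages, and from many standard digital filters. A Butterworth low-pass filter of order $p$, obtained by the bilinear transform, has a $p$-fold zero at $z=-1$.

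6. The faster rates require a zero lying exactly on the circle and, as in [8], no noise after the non-linearity. The constants are not uniform over the filters. The tuning was chosen for the asymptotic proofs, not for small samples, and the exact logarithmic factor in the minimax risk remains open.
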